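\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\gH}{\gamma_{\mathrm{H}}}
\newcommand{\gKL}{\gamma_{\mathrm{KL}}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}

\title[Robust Community Detection from a Subsample]{Robust Community Detection from a Subsample: the Sharp Trade-off between Sampling Rate and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the stochastic block model with two balanced communities and edge probabilities $\alpha\frac{\log n}{n}$ and $\beta\frac{\log n}{n}$, with $\alpha>\beta>0$ fixed above the exact recovery threshold. Abdalla and Bandeira proved that a semidefinite program on a random $\gamma$ fraction of the nodes, followed by one majority vote, recovers the communities if $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$. This procedure also withstands a monotone adversary who sees the graph and the sample. We determine how far the constant $\gamma$ can be lowered, keeping this robustness, when the sampled subgraph may be processed in any way and the vote is replaced by $r$ rounds of arbitrary local computation. With one round their rate is optimal. With two rounds, semidefinite programming succeeds above $\gKL=2/((\alpha-\beta)\log(\alpha/\beta))$, which is more than four times smaller. Below $\gKL$ the optimal number of rounds jumps to $(1-\gamma/\gKL+o(1))\log n/\log\log n$, although two rounds would still suffice without the adversary.
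\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
A main reason to cluster a network by semidefinite programming, despite its cost, is robustness: the guarantees survive changes to the input that defeat faster methods. The cost can be reduced by solving the program on a sample of the nodes and spreading the answer along the edges. This paper asks how small the sample can be if the robustness is to be kept.

Let $n$ be even, let $V=\{1,\dots,n\}$, and let $x\in\{\pm1\}^V$ be a uniformly random balanced vector, with communities $S_\pm=\{u:x_u=\pm1\}$. A pair of nodes is \emph{inner} if it lies in one community and \emph{cross} otherwise. In the graph $G$, inner pairs are edges with probability $p=\alpha\frac{\log n}{n}$ and cross pairs with probability $q=\beta\frac{\log n}{n}$, independently. Throughout, $\alpha>\beta>0$ are known constants with
\[
\sqrt\alpha-\sqrt\beta>\sqrt2 .
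\]
This is the range above the threshold for recovering $\pm x$ exactly \cite{ABH,MNS}, and semidefinite programming succeeds in all of it \cite{Ban,HWX}.

For a constant $0<\gamma<1$, the sketching approach of Mixon and Xie \cite{MX}, in the form analyzed by Abdalla and Bandeira \cite{AB}, runs as follows.
\begin{itemize}
\item (Step 1) Put each node in a set $R$ independently with probability $\gamma$.
\item (Step 2) With $A_R$ the adjacency matrix of the subgraph induced by $R$, $\J$ the all-ones matrix and $\lambda=(p-q)/\log(p/q)$, solve
\begin{equation}\label{sdp}
\max_X\ \langle A_R-\lambda\J,X\rangle\qquad\text{s.t.}\quad X_{uu}=1,\quad X\succeq0 .
\end{equation}
\item (Step 3) Give each remaining node the majority label of its neighbours in $R$.
\end{itemize}

\begin{theorem}[Abdalla and Bandeira \cite{AB}]\label{thmAB}
Suppose that
\[
\gamma>\gH:=\frac{2}{(\sqrt\alpha-\sqrt\beta)^2}.
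\]
Then, with probability $1-o(1)$, the unique solution of \eqref{sdp} is $x_Rx_R^T$ and every vote in Step 3 has a strict majority for the correct label.
\end{theorem}

A \emph{monotone modification} of $G$ is a graph $G'$ obtained by adding inner edges and deleting cross edges, as in the semirandom model of Feige and Kilian \cite{FK}. Both conclusions of Theorem \ref{thmAB} pass from $G$ to all its monotone modifications. Without this requirement the theorem is easy to improve: by a standard refinement argument, a second vote allows any constant $\gamma>0$. To find out what further rounds can achieve robustly, we allow Steps 2 and 3 to be arbitrary.

The \emph{$r$-view} of a node $v$ in $G'$ consists of $R$, the induced subgraph $G'[R]$, and all edges of $G'$ with an endpoint at distance at most $r-1$ from $v$. Node names are included. An \emph{$r$-round scheme} assigns to each node $v$ a label that is an arbitrary function of $v$ and its $r$-view. This covers any computation on the sampled subgraph followed by $r$ rounds of message passing. A scheme \emph{succeeds} on $G'$ if it outputs $x$ or $-x$. It is \emph{robust} if, with probability $1-o(1)$ over $(x,G,R)$, it succeeds on every monotone modification of $G$. In particular, the adversary who chooses $G'$ knows $R$.

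Our main result, Theorem \ref{main}, involves a second rate
\[
\gKL:=\frac{2}{(\alpha-\beta)\log(\alpha/\beta)} .
\]
With $t=\sqrt{\alpha/\beta}$ we have $\gH/\gKL=2\frac{t+1}{t-1}\log t$, which exceeds $4$ and is unbounded. We show that the least number of rounds of a robust scheme is
\[
\begin{cases}
1 & \text{if }\gH<\gamma<1,\\[2pt]
2 & \text{if }\gKL<\gamma<\gH,\\[2pt]
\Big(1-\dfrac{\gamma}{\gKL}+o(1)\Big)\dfrac{\log n}{\log\log n} & \text{if }0<\gamma<\gKL.
\end{cases}
\]
So a second round improves the rate of Theorem \ref{thmAB} by a factor greater than four, and $o(\log n/\log\log n)$ further rounds do not improve it again. The lower bounds hold even if the true labels of the sample are supplied. The two-round scheme consists of three semidefinite programs with matrices of order at most $2|R|$, and two votes. The scheme in the last line is an exhaustive search, whose purpose is to show that the lower bound has the right constant. We make no claim about the optimal number of rounds against a weaker adversary who must act before $R$ is drawn.

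Besides \cite{AB,MX}, which give sufficient conditions on $\gamma$, the closest work is that of Moitra, Perry and Wein \cite{MPW}. They proved that a monotone adversary shifts the thresholds for partial recovery at constant degree and for reconstruction on trees. For exact recovery the adversary does not shift the threshold \cite{HWX}, and our result shows that it has a cost in rounds. Local algorithms with side information on the labels, without an adversary, are studied in \cite{KMS,MoX,CLR}. Exact recovery with revealed labels and no locality constraint is treated in \cite{SN}, and recovery under a query budget in \cite{BMOT}.

We write $L=\log n$, $W=V\setminus R$, $R_\pm=R\cap S_\pm$ and
\[
\kappa=1-\gamma/\gKL .
\]
The adjacency matrices of $G$ and $G'$ are $A$ and $A'$, and $e(u,T)$ and $e'(u,T)$ count the neighbours of $u$ in a set $T$ in these graphs. We always take $n$ large. Constants in $O(\eps)$ depend only on $\alpha,\beta,\gamma$. By the Chernoff bound, with probability $1-o(1)$ the maximum degree of $G$ is $O(L)$ and
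\begin{equation}\label{balance}
\big||R_\pm|-\gamma n/2\big|\le n^{2/3}.
\end{equation}
We use two standard binomial estimates. If $N=\Theta(n)$ and $Np_0=(a+o(1))L$ with $a>0$, Stirling's formula gives
\begin{equation}\label{point}
\PP(\Bin(N,p_0)=tL)=n^{-(t\log(t/a)-t+a)+o(1)}
\end{equation}
for integer $tL$, uniformly for $t$ in compact subsets of $(0,\infty)$. For fixed $t>0$,
\begin{equation}\label{small}
\PP(\Bin(N,p)\ge tL)\le\Big(\frac{eNp}{tL}\Big)^{tL}=n^{-\omega(1)}\qquad\text{if }N=o(n).
\end{equation}

\section{Two Oracle Lower Bounds}\label{sec2}
In this section an oracle solves Step 2: the true labels $x_R$ are added to every view. The first bound says that $\gH$ is optimal for one round.

\begin{proposition}\label{oneround}
If $\gamma<\gH$, every one-round scheme succeeds on $G$ with probability $o(1)$, even with the oracle.
\end{proposition}

\begin{proof}
The negative of a scheme is a scheme, so it is enough to bound the probability of the output $x$. Condition on $R$, $x_R$ and $G[R]$, and assume \eqref{balance}. The label given to $v\in W$ is a function of its neighbourhoods $N_v$ in $W$ and $N'_v$ in $R$.

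Consider the subsets of $R$ with exactly $\lfloor\gamma\sqrt{\alpha\beta}L/2\rfloor$ nodes in each of $R_+$ and $R_-$. Given either value of $x_v$, these subsets are equally likely values of $N_v'$, and by \eqref{point} their total probability is $n^{-\gamma/\gH+o(1)}$. For each value of $N_v$, some label is output on at least half of them. Call the opposite label $y_v=y_v(N_v)$. Given $x$ and $G[W]$, the sets $N_v'$ are independent, and every $v$ with $x_v=y_v$ is mislabelled with probability at least $n^{-\gamma/\gH-o(1)}$.

It remains to count these nodes. Fix $v\ne w$ in $W$ and condition on $(x_v,x_w)$. With probability $1-o(1)$ the sets $N_v,N_w,\{v,w\}$ are disjoint. Given this and the sizes, $(N_v,N_w)$ is uniform by symmetry. The sizes are within $o(1)$ in total variation of independent Poisson variables of mean $(1-\gamma)(\alpha+\beta)L/2$, whatever $(x_v,x_w)$ is. Hence, up to $o(1)$ in total variation, $(x_v,x_w)$ is uniform and independent of $(y_v,y_w)$. By Chebyshev's inequality, at least $|W|/3$ nodes have $x_v=y_v$ with probability $1-o(1)$. All of them are labelled correctly with probability at most $\exp(-n^{1-\gamma/\gH-o(1)})=o(1)$.
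\end{proof}

The second bound is the main one.

\begin{proposition}\label{manyrounds}
Let $\gamma<\gKL$, fix $0<\rho<\kappa$, and let $1\le r\le\rho L/\log L$. For every $r$-round scheme, even with the oracle, with probability at least $\frac12-o(1)$ there is a monotone modification of $G$ on which the scheme fails.
\end{proposition}

About $n^\kappa$ nodes are impostors, whose edges to the sample look like those of a typical member of the other community. We match nodes near a root with impostors and let the members of each pair trade places. This gives a second instance in which the root has the opposite label, and the adversary makes the two instances look alike from the root. Arguments by identical views are classical in distributed computing \cite{Lin}. The difficulty here is that the second instance must have the correct law, although the explored region can have far more than $\sqrt n$ nodes and is then not a tree. We obtain it from a measure-preserving involution.

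Fix $x$ and $R$ satisfying \eqref{balance}, and a small constant $\eps>0$. We generate $G$ from independent bits $\xi$. A cross pair $\{u,w\}\subset W$ receives two \emph{directed} bits $\xi_{uw},\xi_{wu}$ with mean $q'$, where $(1-q')^2=1-q$, so that $q/2\le q'\le q$. Every other pair receives a single bit $\xi_{uw}=\xi_{wu}$, with mean $p$ if it is inner and $q$ if it is cross. Then $A_{uw}=\max(\xi_{uw},\xi_{wu})$.

Fix disjoint \emph{pools} $\Phi_0,\dots,\Phi_r\subset W$, each with $\lceil n^{1-\eps}\rceil$ nodes of each community. A node $u\in W$ outside the pools is \emph{ordinary} if
\[
|e(u,R_{x_u})-\gamma\alpha L/2|\le\eps L\quad\text{and}\quad|e(u,R_{-x_u})-\gamma\beta L/2|\le\eps L .
\]
Let $Z$ be the set of all nodes that are not ordinary. It contains $R$ and the pools.

The exploration has stages $j=0,\dots,r$, and it reads $\xi$ without altering it. Stage $j$ produces disjoint sets $H_j,P_j,M_j$, whose union is \emph{level} $j$. The nodes of $H_j$ will trade places with those of $M_j$, and the nodes of $P_j$ will stay in place. Let $B_j$ be the union of the levels up to $j$. Sets with negative index are empty.
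\begin{itemize}
\item[(a)] $H_j$ consists of the ordinary nodes outside $B_{j-1}$ with an inner neighbour in $H_{j-1}\cup M_{j-1}$.
\item[(b)] $P_j$ consists of the nodes outside $B_{j-1}\cup H_j$ that have an inner neighbour at level $j-1$, or would have one after the exchanges of stage $j-1$, defined in (e).
\item[(c)] The \emph{candidates} are the nodes of $\Phi_j\setminus(B_{j-1}\cup P_j)$ with no inner neighbour in $(Z\cup P_j)\setminus R$.
\item[(d)] For $s=\pm$ define three \emph{blocks}
\begin{gather*}
X^1_s=R_s\setminus B_{j-2},\qquad X^3_s=R_{-s}\setminus B_{j-1},\\
X^2_s=W\cap S_s\cap\big(P_{j-1}\cup P_j\cup(Z\setminus B_{j-1})\big).
\end{gather*}
Let $u$ be a node of $H_j\cap S_s$ or a candidate in $S_{-s}$. Its \emph{row} consists of the bits $\xi_{uw}$ with $w\in X^1_s\cup X^2_s\cup X^3_s$. Its \emph{profile} $(k_1,k_2,k_3)$ counts the ones of the row in the three blocks.
\item[(e)] Take the lexicographically first injection from $H_j$ to the candidates that reverses labels and preserves profiles, and let $M_j$ be its image. The \emph{exchange} of a matched pair $a,b$ swaps $\xi_{aw}$ with $\xi_{bw}$ for all $w$ in their three blocks.
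\end{itemize}
At stage $0$, instead of (a) and (b), let $H_0=\{a_0\}$ and $P_0=\{z_0\}$, where $a_0$ is the first ordinary node and $z_0$ is the first node of $R$. The exploration \emph{aborts} if $a_0$ or one of the injections does not exist, and then we set $\xi^*=\xi$. Otherwise $\xi^*$ is the result of making all the exchanges. Let $G^*$ be the graph of $\xi^*$. By (b) and induction,
\begin{equation}\label{closed}
\text{every inner neighbour in $G$ of a node of $B_{j-1}$ lies in $B_{j-1}\cup H_j\cup P_j$.}
\end{equation}

\begin{lemma}\label{involution}
Distinct rows share no bit, and a bit read in {\rm(a)--(c)} at stage $j$ lies in no row of a stage $i\ge j$. If the exploration of $\xi$ does not abort, then that of $\xi^*$ produces the same sets and the same matching. Moreover, $\xi^*$ has the same law as $\xi$.
\end{lemma}

\begin{proof}
A bit in the row of $u$ either joins $u$ to $R$, or is directed out of $u$, or is an inner bit within $W$. In the last case, for some $i$,
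\begin{equation}\label{rowbit}
u\in H_i\quad\text{and the other endpoint is in }P_{i-1}\cup P_i\cup(Z\setminus B_{i-1}).
\end{equation}
That other endpoint belongs to none of the sets $H_k$. So in each case the bit determines $u$, and the rows are disjoint.

The bits read in (a) are inner bits between $H_{j-1}\cup M_{j-1}$ and ordinary nodes outside $B_{j-1}$. Neither endpoint can play the role of $u$ in \eqref{rowbit}. The bits read in (c) are inner bits within $W$ with no endpoint in any $H_k$. So the bits of (a) and (c) lie in no row at all.

Step (b) reads rows of stage $j-1$, and inner bits $\xi_{yu}$ with $y$ at level $j-1$ and $u\notin B_{j-1}\cup H_j$. Suppose that such a bit $\xi_{yu}$ lies in a row of stage $i\ge j$. It must be the row of $u$, so $y$ is in a block of stage $i$. This forces $i=j$ and $y\in X^1_s\cup X^2_s$. Only nodes of $H_j$ have inner row bits in these blocks, a contradiction. This proves the first assertion. Since $y,u\notin B_{j-2}$, it also shows that $\xi_{yu}$ can be exchanged only at stage $j-1$.

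Now explore $\xi^*$. Exchanges preserve $e(a,R_\pm)$ for every $a\in W$, so the ordinary nodes are the same. Suppose that the stages before $j$ agree. The bits of (a) are unchanged, so $H_j$ is the same. For each bit $\xi_{yu}$ of (b), the values before and after the exchanges of stage $j-1$ are interchanged, so $P_j$ is the same. The bits of (c) are unchanged, so the candidates are the same. The blocks are then the same, and so are the profiles and the matching.

Thus $\xi\mapsto\xi^*$ is an involution. The bits of one row in one block have a common mean, and the number of ones among them is preserved. Hence the outcomes $\xi$ and $\xi^*$ have equal probability.
\end{proof}

\begin{lemma}\label{noabort}
If $\eps$ is small enough, the exploration aborts with probability $o(1)$.
\end{lemma}

\begin{proof}
We first collect events of probability $1-o(1)$. By the Chernoff and Markov inequalities, $|Z\setminus R|\le n^{1-c}$ for some $c=c(\eps)>0$, and in particular $a_0$ exists. The set $Z$ is independent of the bits within $W$. So by Markov's inequality only $o(n^{1-\eps})$ pool nodes have an inner neighbour in $Z\setminus R$. Finally, the maximum degree is $O(L)$. For $j\geq1$, each node of $H_j\cup P_j$ is adjacent in $G$ to level $j-1$, and $|M_j|=|H_j|$. Hence the levels and their neighbours comprise at most $O(L)^{r+1}\le n^{\rho+o(1)}$ nodes.

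Therefore, with probability $1-o(1)$, every stage $j$ that is reached satisfies
\begin{equation}\label{good}
\begin{gathered}
|Z\setminus R|\le n^{1-c},\qquad|B_{j-1}\cup H_j\cup P_j|\le n^{\rho+\eps},\\
\text{each community has at least $n^{1-\eps}/2$ candidates.}
\end{gathered}
\end{equation}
Condition on $Z$ and on all bits read before step (d) of stage $j$, and assume \eqref{good}. It suffices to show that the stage aborts with conditional probability $O(Ln^{-\eps})$.

By Lemma \ref{involution} the rows of this stage are unread. Conditioning on $Z$ affects only bits between $R$ and nodes of $W$ outside the pools. So the rows of the candidates, and the parts within $W$ of the rows of $H_j$, still have their original product law.

Fix $s$, let $\nu$ be the law of $\Bin(|X^2_s|,p)$, and consider the profile of $a\in H_j\cap S_s$. By \eqref{closed}, $k_1=e(a,R_s)$. The entry $k_2$ has law $\nu$, and $|X_s^2|=o(n)$. The bits from $a$ to $R_{-s}$ are unread, and are conditioned only on an event of probability $1-o(1)$. So by \eqref{small}, except with probability $n^{-\omega(1)}$, we have $e(a,R_{-s}\cap B_{j-1})\le\eps L$ for all such $a$, and all their profiles satisfy
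\begin{equation}\label{window}
|k_1-\gamma\alpha L/2|\le\eps L,\qquad k_2\le\eps L,\qquad|k_3-\gamma\beta L/2|\le2\eps L .
\end{equation}
By Markov's inequality, except with probability $O(Ln^{-\eps})$, for every $k\le\eps L$ at most $d_k:=n^{\rho+2\eps}\nu(k)$ of these nodes have $k_2=k$. In particular, only values with $d_k\ge1$ occur.

For a candidate in $S_{-s}$, the entries of the profile are independent binomials with success probabilities $q,q',p$, and $|X^1_s|,|X^3_s|=\gamma n/2+o(n)$. The middle entry equals $k$ with probability at least $(q'/p)^k\nu(k)$. Also,
\[
\frac\gamma2\Big(\alpha\log\frac\alpha\beta-\alpha+\beta\Big)+\frac\gamma2\Big(\beta\log\frac\beta\alpha-\beta+\alpha\Big)=\frac{\gamma}{\gKL}=1-\kappa .
\]
By \eqref{point}, the candidate has any given profile in \eqref{window} with probability at least $n^{\kappa-1-O(\eps)}\nu(k_2)$. The number of candidates with this profile is therefore binomial with mean at least $n^{\kappa-O(\eps)}\nu(k_2)\ge n^\eps d_{k_2}$, if $\eps$ is small compared with $\kappa-\rho$. When $d_{k_2}\ge1$, this number is at least $d_{k_2}$ except with probability $e^{-\Omega(n^\eps)}$. A union bound over the $O(L^3)$ profiles shows that the injection exists.
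\end{proof}

We can now build the two instances.

\begin{proof}[Proof of Proposition \ref{manyrounds}]
Suppose that the exploration does not abort. Let $\pi$ be the permutation that transposes every matched pair, let $D$ be the set of matched nodes, and let $P=B_r\setminus D$. Define a second instance $(\tilde x,\tilde G)$ by
\[
\tilde x_u=x_{\pi(u)},\qquad\tilde A_{uw}=A^*_{\pi(u)\pi(w)},
\]
where $A^*$ is the adjacency matrix of $G^*$. Then $\tilde x$ differs from $x$ exactly on $D$, so $\tilde x_R=x_R$. Also $\tilde G[R]=G[R]$. By Lemma \ref{involution}, property \eqref{closed} holds for $G^*$ as well. Since $\pi$ preserves levels, in both instances the inner neighbours of $B_{j-1}$ lie in $B_j$, for $j\le r$.

\emph{Claim.} Let $a\in H_j$ be matched with $b$. If $w\in P$ is an inner neighbour of $a$ or of $b$, in $G$ or in $G^*$, then $w$ lies in one of the three blocks of this pair.

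By Lemma \ref{involution} it is enough to treat $G$. Put $s=x_a$. First, $w\in B_j\cup Z$, since otherwise $j<r$ and $w$ would belong to $H_{j+1}$. If $w$ is an inner neighbour of $a$, then $w\notin B_{j-2}$ by \eqref{closed}, so $w\in X^1_s\cup X^2_s$. If $w$ is an inner neighbour of $b$, then $w\notin B_{j-1}$ by \eqref{closed}, so $w\in P_j\cup Z$. As $b$ is a candidate, $w\in R$, and hence $w\in X^3_s$. The claim follows.

Let $\Gamma$ be the set of pairs that meet $B_{r-1}$ and are inner edges of $(x,G)$ or of $(\tilde x,\tilde G)$. Obtain $G'$ from $G$, and $\tilde G'$ from $\tilde G$, by replacing the edges that meet $B_{r-1}$ with $\Gamma$. We check that these are monotone modifications. No inner edge is lost. A pair of $\Gamma$ that is cross in one instance is an inner edge of the other, so it has the form $\{y,w\}$ with $y\in D$ and $w\in P$. By the claim, $\xi_{yw}=\xi^*_{\pi(y)w}$. One of these two bits represents that inner edge, so both equal $1$, and the pair is an edge of both $G$ and $\tilde G$. Thus no cross edge is added.

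In $G'$ and in $\tilde G'$, all nodes within distance $r-1$ of $a_0$ or $z_0$ lie in $B_{r-1}$. The two graphs agree on the pairs that meet $B_{r-1}$ and on the pairs within $R$. So each of $a_0,z_0$ has the same $r$-view in both. But $x_{a_0}x_{z_0}=-\tilde x_{a_0}\tilde x_{z_0}$, so every scheme fails on one of the two graphs.

Finally, let $x$ and $R$ be random. If \eqref{balance} fails or the exploration aborts, take $G^*=G$ and let $\pi$ be the identity. Rename the nodes of both instances by the same independent uniform permutation of $W$. Its composition with $\pi$ is again uniform and independent of $(x,G^*)$, given $R$. The model is invariant under permutations of $W$, so by Lemma \ref{involution} each renamed instance has exactly the law of $(x,G,R)$. By Lemma \ref{noabort}, with probability $1-o(1)$ at least one of them has a monotone modification on which the scheme fails. Each therefore has one with probability at least $\frac12-o(1)$.
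\end{proof}

\section{Error-Free Labels in the Subsampled Nodes}\label{sec3}
For $\gamma<\gH$ the sampled subgraph is below its own exact recovery threshold. Nor can we simply accept a few wrong labels, because the adversary can join the mislabelled nodes to their whole community and spoil the vote. We show that for $\gamma>\gKL$ one can make no mistakes, while abstaining only inside a small set that the adversary cannot enlarge.

Let $\mu=\gamma(\alpha-\beta)/2$, and let $m(u)=e(u,R_{x_u})-e(u,R_{-x_u})$ be the margin of $u$, whose mean is about $\mu L$. For a constant $0<\eps<\mu/3$, define the \emph{core} and the set of \emph{impostors} by
\begin{align*}
C&=\{u\in V:\ m(u)\ge(\mu-\eps)L,\ \ e(u,S_{x_u})\ge(\alpha/2-\eps)L\},\\
F&=\{u\in V:\ m(u)<-(\mu-3\eps)L\}.
\end{align*}
Both are defined from $G$ and not from $G'$. Cores of well-behaved nodes are a familiar device in planted problems, see \cite{AK}.

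\begin{proposition}\label{certify}
Let $\gamma>\gKL$ and let $\eps$ be small enough. Three semidefinite programs with matrices of order at most $2|R|$ compute sets $U_+,U_-$ from $G'[R]$ with the following property. With probability $1-o(1)$, for every monotone modification $G'$, up to interchanging the two sets,
\[
C\cap R_s\subseteq U_s\subseteq R_s\qquad(s=\pm).
\]
\end{proposition}

The proof is deterministic once the instance has the properties in the next lemma. Let $\bar A=\frac{p+q}2\J+\frac{p-q}2xx^T$.

\begin{lemma}\label{typical}
There is $\delta=\delta(\alpha,\beta)>0$, and for each small $\eps>0$ a constant $K$, such that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(T1)] The bound \eqref{balance} holds, all degrees are at most $KL$, and $\|A-\bar A\|\le K\sqrt L$.
\item[(T2)] Every $u$ has $e(u,S_{x_u})-e(u,S_{-x_u})\ge\delta L$ and $e(u,S_{-x_u})\le(\alpha/2-\delta)L$.
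\item[(T3)] Every node has at most $K$ neighbours outside $C$.
\item[(T4)] $|F|\le n^{\kappa+\eps(1+3\log(\alpha/\beta))}$.
\item[(T5)] Every set $T$ with $|T|\le n^{1-\eps}$ spans at most $K|T|$ edges.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $x$ and $R$ satisfying \eqref{balance}. For a graph with independent edges of probabilities $O(L/n)$, one has $\|A-\mathbb EA\|=O(\sqrt L)$ with probability $1-o(1)$ \cite[Theorem 5]{HWX}. As $\bar A=\mathbb EA+pI$, this gives (T1).

If $X$ and $Y$ are independent binomials with $\theta n/2+o(n)$ trials and success probabilities $p$ and $q$, then
\[
\mathbb Ee^{-t(X-Y)}\le n^{\frac\theta2(\alpha(e^{-t}-1)+\beta(e^t-1))+o(1)}.
\]
For $\theta=1$ and $e^t=\sqrt{\alpha/\beta}$ the exponent tends to $-1/\gH<-1$. A union bound gives the first part of (T2) for small $\delta$. For the second part, the Chernoff bound gives
\[
\PP\big(e(u,S_{-x_u})\ge(\alpha/2-\delta)L\big)\le n^{(\alpha-\beta)/2-(\alpha/2-\delta)\log(\alpha/\beta)},
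\]
and $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2>2$. Taking instead $\theta=\gamma$ and $e^t=\alpha/\beta$ gives $\PP(u\in F)\le n^{-(\mu-3\eps)\log(\alpha/\beta)+o(1)}$. Since $\mu\log(\alpha/\beta)=1-\kappa$, Markov's inequality yields (T4).

For (T3), fix distinct nodes $v,u_1,\dots,u_k$ with $k$ constant. If $u_i\notin C$, then its margin or its inner degree, computed without the edges among these $k+1$ nodes, is at least $\eps L/2$ below its mean. These $k$ events are independent of each other and of the edges $vu_i$. Each has probability at most $n^{-c}$, with $c=c(\eps)>0$. The union bound $n^{k+1}p^kn^{-ck}$ tends to zero if $k>1/c$.

Finally, for an integer $K>2/\eps$, (T5) fails with probability at most
\[
\sum_{1\le t\le n^{1-\eps}}n^t\binom{t^2}{Kt}p^{Kt}\le\sum_{1\le t\le n^{1-\eps}}\big(n(etp)^K\big)^t=o(1).\qedhere
\]
\end{proof}

We call $(x,G,R)$ \emph{typical} if (T1)--(T5) hold. The first of the three programs is \eqref{sdp}, which gives a rough estimate. The argument follows Gu\'edon and Vershynin \cite{GV} and its semirandom version in \cite{MPW}.

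\begin{lemma}\label{rough}
Let the instance be typical and let $G'$ be a monotone modification. Let $\hat x$ be the sign vector of a top eigenvector of a solution of \eqref{sdp} for $G'[R]$. Then $\hat x$ differs from $x_R$ or from $-x_R$ in at most $\eta n$ places, where $\eta=L^{-1/3}$. The same holds if one node is first removed from $R$.
\end{lemma}

\begin{proof}
Restrict all matrices to the nodes used. Let $X$ be the solution and $\Delta=X-xx^T$. Then $x_ux_w\Delta_{uw}\le0$ for all $u,w$, so $\langle A'-A,\Delta\rangle\le0$. By optimality,
\[
0\le\langle\bar A-\lambda\J,\Delta\rangle+\langle A-\bar A,\Delta\rangle\le-\min(p-\lambda,\lambda-q)\sum_{u,w}|\Delta_{uw}|+2nK\sqrt L .
\]
The minimum is of order $L/n$ and $|\Delta_{uw}|\le2$, so $\|\Delta\|_F^2=O(n^2/\sqrt L)$. By the Davis--Kahan theorem, a unit top eigenvector of $X$ is at squared distance $O(1/\sqrt L)$ from $\pm x/\|x\|$. Each wrong sign contributes at least $1/n$ to this squared distance.
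\end{proof}

We break ties by a fixed rule, so that $\hat x$ is a function of $G'[R]$. Replacing $x$ by $-x$ if necessary, we assume that $\hat x$ is close to $x_R$.

The other two programs, one for each $s=\pm$, search for possible descriptions of $R_s$. They use the index set $\mathcal I=R\times\{1,2\}$. The index $(u,1)$ stands for ``$u$ is a core node of $R_s$'' and $(u,2)$ for ``$u$ is a non-core node of $R_s$''. Write $\bar\imath$ for the node of an index $i$, and set
\[
\tau_{(u,1)}=(\mu-\eps)L-K,\qquad\tau_{(u,2)}=-(\mu-3\eps)L-K .
\]
The variables are symmetric matrices $Y,Q$ indexed by $\mathcal I$. With the abbreviation $N_{iz}=Y_{ii}-Y_{i,(z,1)}-Y_{i,(z,2)}$, the program is
\begin{equation}\label{cone}
\begin{aligned}
\max_{Y,Q}\quad&\textstyle\sum_{u\in R}\min\big(1,Y_{(u,1),(u,1)}\big)\\
\text{s.t.}\quad&Y\succeq0,\qquad Y_{ij}\ge0,\qquad N_{iz}\ge0,\\
&0\le Q_{ij}\le A'_{\bar\imath\bar\jmath}Y_{ij},\qquad Q\preceq pY+K\sqrt L\,\mathrm{Diag}(Y),\\
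&\textstyle\sum_{z\in R}\big(Q_{i,(z,1)}-A'_{\bar\imath z}N_{iz}\big)\ge\tau_iY_{ii},\\
&\textstyle\sum_{j:\,\hat x_{\bar\jmath}\ne s}Y_{ij}\le\eta nY_{ii},
\end{aligned}
\end{equation}
with the constraints imposed for all $i,j\in\mathcal I$ and $z\in R$. Here $\mathrm{Diag}(Y)$ is the diagonal part of $Y$. The matrix $Q$ is a guess for the edges that were present before the adversary acted. Undoing a monotone adversary by reweighting is an idea used in \cite{CG}, and turning a uniqueness argument into a relaxation is the method surveyed in \cite{RSS}.

The feasible set is a convex cone. Adding and scaling feasible points shows that the maximum is attained, and that at any maximizer the set $\{u:Y_{(u,1),(u,1)}>0\}$ equals
\[
U_s:=\{u\in R:\ Y_{(u,1),(u,1)}>0\text{ for some feasible }(Y,Q)\}.
\]

\begin{proof}[Proof of Proposition \ref{certify}]
Let the instance be typical. Since $\kappa<0$, (T4) gives $F=\emptyset$ for small $\eps$.

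Let $\chi$ be the indicator vector of $((C\cap R_s)\times\{1\})\cup((R_s\setminus C)\times\{2\})$. Take $Y=\chi\chi^T$ and $Q_{ij}=A_{\bar\imath\bar\jmath}Y_{ij}$. Then $N_{iz}$ equals $\chi_i$ for $z\in R_{-s}$ and vanishes otherwise. The second line of constraints holds by (T1) and because inner edges are never deleted. If $\chi_i=1$ and $u=\bar\imath$, the left side of the third line is
\[
e(u,C\cap R_s)-e'(u,R_{-s})\ge m(u)-K\ge\tau_i,
\]
and if $\chi_i=0$ both sides vanish. The last line holds by Lemma \ref{rough}. Hence $C\cap R_s\subseteq U_s$.

Conversely, let $(Y,Q)$ be feasible. Put
\[
T=(R_{-s}\times\{1\})\cup((C\cap R_{-s})\times\{2\}),\qquad t=\sum_{i\in T}Y_{ii}.
\]
We show that $t=0$, which gives $U_s\subseteq R_s$. Let $i\in T$ and $u=\bar\imath$. Cross edges are never added and $Y_{i,(z,1)}\le Y_{ii}$, so
\[
\sum_zQ_{i,(z,1)}\le e(u,R_s)Y_{ii}+\sum_{j\in T}Q_{ij}.
\]
Keeping only the terms with $z\in C\cap R_{-s}$ and using (T3), we also get
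\[
\sum_zA'_{uz}N_{iz}\ge\big(e(u,R_{-s})-K\big)Y_{ii}-\sum_{j\in T}A_{u\bar\jmath}Y_{ij}.
\]
We have $\tau_i+m(u)\ge2\eps L-K$, because $u\notin F$ if $i=(u,1)$ and $u\in C$ if $i=(u,2)$. Inserting these bounds in the third line of constraints and summing over $i\in T$ gives
\[
(2\eps L-2K)\,t\le\sum_{i,j\in T}\big(Q_{ij}+A_{\bar\imath\bar\jmath}Y_{ij}\big).
\]
The nodes appearing in $T$ lie in one community and each appears at most twice, so (T1) gives $(A_{\bar\imath\bar\jmath})_{i,j\in T}\preceq p\J+2K\sqrt L\,I$. Together with the two semidefinite constraints, this bounds the right side by $2p\sum_{i,j\in T}Y_{ij}+3K\sqrt L\,t$.

In the sum $\sum_{j\in T}Y_{ij}$, the indices with $\hat x_{\bar\jmath}\ne s$ contribute at most $\eta nY_{ii}$. The others come from at most $\eta n$ mislabelled nodes $z$, and each of these contributes at most $Y_{ii}$ because $N_{iz}\ge0$. Therefore
\[
(2\eps L-2K)\,t\le\big(4\alpha\eta L+3K\sqrt L\big)\,t .
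\]
Since $\eta\to0$, this forces $t=0$.
\end{proof}

\section{Recovery with Many Rounds}\label{sec4}
For $\gamma<\gKL$ impostors exist. We show that the adversary needs about $L^r$ of them to deceive a node for $r$ rounds, so the constant in Proposition \ref{manyrounds} cannot be raised.

\begin{proposition}\label{upper}
Let $\gamma\le\gKL$, fix $\rho>\kappa$, and let $r=\lfloor\rho L/\log L\rfloor$. Then there is a robust $r$-round scheme.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. A view at $v$ determines $\hat x$. An \emph{explanation} of the view is a typical instance $(x,G,R)$ that has a monotone modification producing this view, and for which $x_R$ differs from $\hat x$ in at most $\eta n$ places. The scheme finds an explanation and outputs its value of $x_v$; if there is none, it outputs $+1$. By Lemma \ref{rough}, a typical true instance, with its sign chosen according to $\hat x$, explains the view at every node. It thus suffices to show that two explanations $(x,G,R)$ and $(\tilde x,\tilde G,R)$ of one view agree at $v$.

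Mark the objects of the second explanation with a tilde, and put
\[
D=\{u:x_u\ne\tilde x_u\},\qquad T=D\cap(C\cup\tilde C),\qquad E=|F\cup\tilde F| .
\]
Call a node \emph{near} if its distance from $v$ in the view is at most $r-1$. The view determines the status of every pair that lies within $R$ or contains a near node. Consider such a pair with exactly one endpoint in $D$. If it is an inner edge of one explanation, then it is an edge of the view, and hence a cross edge of the other explanation.

We first show that $T$ has few near nodes. Let $u\in D$ be near or lie in $R$. Each inner neighbour of $u$ in $G$ lies outside $C$, or in $T$, or outside $D$. By (T3) and the observation above,
\[
e(u,R_{x_u})\le K+e(u,T\cap R)+\tilde e(u,\tilde R_{-\tilde x_u}).
\]
Adding the symmetric inequality and writing $h=e+\tilde e$, we obtain
\[
m(u)+\tilde m(u)\le2K+h(u,T\cap R).
\]
If $u\in T\setminus(F\cup\tilde F)$, the left side is at least $2\eps L$, so $h(u,T\cap R)\ge\eps L$. Now sum over such $u$ in $R$. Since $|T\cap R|\le2\eta n$, (T1) gives
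\[
\eps L\,(|T\cap R|-E)\le2\big(2p\eta n+K\sqrt L\big)|T\cap R|=o(L)\,|T\cap R| .
\]
So $|T\cap R|\le2E$. Every near node of $T$ lies in $F\cup\tilde F$ or is adjacent to $T\cap R$ in $G$ or $\tilde G$. By (T1) and (T4), the number of near nodes of $T$ is at most
\begin{equation}\label{few}
(1+4KL)E\le n^{\kappa+O(\eps)} .
\end{equation}
We take $\eps<\delta/4$ so small that this exponent is less than $\min(\rho,1-\eps)$.

Now suppose that $v\in D$. Let $\Gamma$ be the graph of the inner edges of both explanations. Its edges at near nodes belong to the view. As before, each near node $u\in D$ satisfies
\[
e(u,S_{x_u})-\tilde e(u,\tilde S_{-\tilde x_u})\le K+e_\Gamma(u,T),
\]
as well as the symmetric inequality. Adding the two for $u=v$ and using (T2) shows that $v$ has a $\Gamma$-neighbour in $T$. If $u\in T$ is near, say $u\in C$, then the displayed inequality and (T2) give $e_\Gamma(u,T)\ge(\delta-\eps)L-K\ge\delta L/2$.

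Let $T_j$ be the set of nodes of $T$ within distance $j$ of $v$, so that $T_1\ne\emptyset$. For $1\le j\le r-2$, the set $T_{j+1}$ spans at least $\delta L|T_j|/4$ edges of $\Gamma$. By \eqref{few} and (T5) it spans at most $2K|T_{j+1}|$. Hence
\[
|T_{r-1}|\ge\Big(\frac{\delta L}{8K}\Big)^{r-2}=n^{\rho-o(1)},
\]
which contradicts \eqref{few}.
\end{proof}

\section{Main theorem}\label{sec5}
It remains to add the two votes to Section \ref{sec3} and to assemble the bounds. Part (IV) below is included for comparison. Its proof is the usual refinement argument \cite{ABH,MNS}, in the leave-one-out form of \cite{GMZZ}.

\begin{theorem}[Main result]\label{main}
Fix $\alpha>\beta>0$ with $\sqrt\alpha-\sqrt\beta>\sqrt2$, and fix $0<\gamma<1$.
\begin{itemize}
\item (I) If $\gamma>\gH$, there is a robust one-round scheme. If $\gamma<\gH$, every one-round scheme fails with probability $1-o(1)$, already on $G$.
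\item (II) If $\gamma>\gKL$, there is a robust two-round scheme. It solves \eqref{sdp} and the two programs \eqref{cone} on the sample and then holds two votes.
\item (III) Let $\gamma\le\gKL$ and $r=\lfloor\rho\log n/\log\log n\rfloor$, with $\rho>0$ fixed. If $\rho>1-\gamma/\gKL$, there is a robust $r$-round scheme. If $\rho<1-\gamma/\gKL$, then every scheme with at most $r$ rounds, even one that is given $x_R$, fails on some monotone modification with probability at least $\frac12-o(1)$.
\item (IV) For every such $\gamma$, there is a two-round scheme that succeeds on the unmodified graph $G$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(I) Monotone changes can only increase the margins. They also preserve the unique optimality of $x_Rx_R^T$ in \eqref{sdp}, because $\langle A'_R-A_R,X-x_Rx_R^T\rangle\le0$ for every feasible $X$, an observation that goes back to \cite{FK}. So the first statement follows from Theorem \ref{thmAB}. The second is Proposition \ref{oneround}.

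(II) Let $U_\pm$ be as in Proposition \ref{certify}. In the first vote, every node $u\in V$ takes the provisional label $y_u=s$ if
\[
e'(u,U_s)-e'(u,U_{-s})\ge(\mu-2\eps)L,
\]
and $y_u=0$ if this holds for neither $s$. In the second vote, every node $v$ outputs the sign of $\sum_uA'_{vu}y_u$. This is a function of the $2$-view of $v$.

On a typical instance, for every monotone modification,
\[
e'(u,U_{x_u})-e'(u,U_{-x_u})\ge e(u,C\cap R_{x_u})-e(u,R_{-x_u})\ge m(u)-K .
\]
Since $F=\emptyset$, it follows that $y_u\in\{0,x_u\}$ for all $u$, and that $y_u=x_u$ for $u\in C$. By (T2) and (T3), every $v$ then satisfies
\[
x_v\sum_uA'_{vu}y_u\ge e(v,S_{x_v})-K-e(v,S_{-x_v})\ge\delta L-K>0 .
\]

(III) This is Propositions \ref{upper} and \ref{manyrounds}.

(IV) For each $v$, let $\hat x^{v}$ be the estimate of Lemma \ref{rough} computed from $G[R\setminus\{v\}]$, extended by zero to $V$. For $u\ne v$ let $y^v_u$ be the sign of $(A\hat x^v)_u$. The node $v$ outputs the sign of $\langle\hat x^v,\hat x\rangle\sum_uA_{vu}y^v_u$, which is a function of its $2$-view.

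Let $\sigma_v$ be the sign of $\langle\hat x^v,x\rangle$. On a typical instance it is also the sign of $\langle\hat x^v,\hat x\rangle$. Moreover $\bar A\hat x^v=\sigma_v\mu Lx+o(L)$ entrywise, and $\|(A-\bar A)\hat x^v\|\le K\sqrt{nL}$. So the set of nodes $u\ne v$ with $y^v_u\ne\sigma_vx_u$ has size $o(n)$, uniformly in $v$. Given the communities and $R$, this set is independent of the edges at $v$. By \eqref{small} and a union bound, with probability $1-o(1)$ every $v$ has at most $\delta L/3$ neighbours in its set. By (T2), the sum $\sum_uA_{vu}y^v_u$ then has the sign $\sigma_vx_v$, and the output at $v$ is $x_v$.
\end{proof}

\end{document}
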